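# Sequential Convexification with General Integer Variables: Polynomial Bounds and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a compact convex set with $n$ binary variables, $n$ split disjunctions applied one after another yield the mixed integer hull. We study how many are needed for general integer variables. Suppose that all variables are integer, and that the set lies in $[0,R]^n$ at distance at least $\delta$ from the integer points it excludes. We show that every valid inequality with integer normal $c$ follows from a sequence of disjunctions of length polynomial in $n$, $R$, $\log\|c\|_\infty$ and $\log(1/\delta)$. For minimizing a positive definite quadratic function over $\mathbb{Z}^n$ no range restriction is needed: $O(n^{12}\log(2/\varepsilon))$ disjunctions close all but an $\varepsilon$ fraction of the integrality gap. Two explicit families of polytopes show that exponentially many disjunctions can be necessary if the range is exponential, or if the inequality involves a continuous variable.

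*Keywords:* Split Disjunctions, Sequential Convexification, Non-Linear Integer Programming

## 1. Introduction

Many cutting planes for Integer Programming (IP) come from one operation: delete an open strip that contains no integer point, then take the convex hull. Let $C\subseteq\mathbb{R}^n\times\mathbb{R}^d$ be a convex set whose first $n$ variables are required to be integer. The split disjunction $(\pi,\pi_0)\in\mathbb{Z}^n\times\mathbb{Z}$ replaces $C$ by

$$C^{\pi,\pi_0}:=\operatorname{conv}\{(x,y)\in C:\ \langle\pi,x\rangle\le\pi_0\ \text{ or }\ \langle\pi,x\rangle\ge\pi_0+1\}.$$

If $C$ is not a polyhedron, one disjunction may produce infinitely many linear cuts. For this reason Dadush, Dey and Vielma [7] counted disjunctions instead of cuts, and proved that finitely many define the split closure of a strictly convex body. We use the same measure to ask how many disjunctions it takes to solve an IP problem.

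**Definition 1.1.** *For a finite sequence $D$ of split disjunctions, $C^D$ is the set obtained by applying its members in order, each to the result of the previous one. The* length *of $D$ counts repetitions. Applying $D$ once is a* pass *through $D$.*

For binary variables the answer is the sequential convexification theorem of Balas [2, 3], which extends to compact convex sets [12]. It states that the $n$ disjunctions $x_i\le0\vee x_i\ge1$ give the mixed integer hull.

For general integer variables, Owen and Mehrotra [11] showed that repeated variable disjunctions on a polytope converge to this hull in the limit. A compact convex set without integer points can be emptied by $n^{O(n)}$ Chvátal-Gomory cuts [6, 8], and hence by that many disjunctions. Recently Bhardwaj and Narayanan [5] proved that the split rank of a pure integer rational polyhedron is polynomial in its encoding length. Each of their rounds uses all disjunctions, and Theorem 1.7 below shows that polynomial rank does not imply polynomial length. We are not aware of an earlier polynomial bound on the length for general integer variables in variable dimension.

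Our first result concerns pure integer problems with bounded range.

**Definition 1.2.** *Let $R$ be a positive integer. A* sweep *of $[0,R]^n$ is the sequence of $nR$ disjunctions $(e_1,0),\dots,(e_1,R-1),\dots,(e_n,0),\dots,(e_n,R-1)$. For $0<\delta\le1$, a set $C\subseteq\mathbb{R}^n$ is* $\delta$-separated *if $\|x-z\|_1\ge\delta$ for all $x\in C$ and $z\in\mathbb{Z}^n\setminus C$.*

**Theorem 1.3.** *Let $C\subseteq[0,R]^n$ be a $\delta$-separated compact convex set.*

1. *If $C\cap\mathbb{Z}^n=\emptyset$, then $O(nR^3\log(2/\delta))$ sweeps reduce $C$ to the empty set.*
2. *If $C\cap\mathbb{Z}^n\ne\emptyset$ and $0<\varepsilon\le1$, then after $O(n^{5/2}R^5\varepsilon^{-2}\log(2/\delta))$ sweeps every remaining point is within Euclidean distance $\varepsilon$ of $\operatorname{conv}(C\cap\mathbb{Z}^n)$.*
3. *If $c\in\mathbb{Z}^n\setminus\{0\}$ and $\langle c,x\rangle\le\gamma$ is valid for $C\cap\mathbb{Z}^n$, then it is valid for $C^D$ for some $D$ of length $O(n^3R^5\log^2(2\|c\|_\infty/\delta))$.*

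All implied constants in this paper are absolute. The logarithmic dependence on $\delta$ matters because $\delta$ can be exponentially small in the encoding length.

**Corollary 1.4.** *Let $C$ be the subset of $[0,R]^n$ defined by any number of linear and convex quadratic inequalities with integer coefficients of absolute value at most $\Delta$, where $\Delta\ge1$. Every inequality $\langle c,x\rangle\le\gamma$ valid for $C\cap\mathbb{Z}^n$, with $c\in\mathbb{Z}^n$ and $0<\|c\|_\infty\le\Delta$, follows from a sequence of $O(n^3R^5\log^2(2nR\Delta))$ disjunctions.*

Indeed, an excluded integer point of the box violates some constraint by at least one, and the partial derivatives of the constraints are at most $3nR\Delta$ in absolute value on the box. Hence $\delta=1/(3nR\Delta)$ works.

For ellipsoids and the corresponding minimization problem, which is the closest vector problem, the range plays no role. Write $\|x\|_A^2=\langle x,Ax\rangle$.

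**Theorem 1.5.** *Let $A\in\mathbb{R}^{n\times n}$ be positive definite, let $c\in\mathbb{R}^n$, and put*

$$Q=\{(x,y)\in\mathbb{R}^n\times\mathbb{R}:\|x-c\|_A^2\le y\},\qquad \nu=\min_{z\in\mathbb{Z}^n}\|z-c\|_A^2 .$$

*There is a sequence $D$ of length $O(n^6)$ such that, for every $0<\varepsilon\le1$, the inequality $y\ge(1-\varepsilon)\nu$ is valid after applying $O(n^6\log(2/\varepsilon))$ passes through $D$ to $Q$. If $\nu\ge1+\varepsilon$, then $O(n^6\log(2/\varepsilon))$ passes empty the ellipsoid $\{x:\|x-c\|_A\le1\}$.*

For an arbitrary compact convex set, the range can be replaced by a relative margin.

**Theorem 1.6.** *Let $C\subseteq\mathbb{R}^n$ be compact and convex, and suppose that $C+\varepsilon(C-C)$ contains no integer point, where $0<\varepsilon\le1$. Then $C^D=\emptyset$ for some $D$ of length $O(n^{11/2}\varepsilon^{-3}\log(2n/\varepsilon))$.*

Our last result marks the limits of these theorems.

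**Theorem 1.7.** *For every $n\ge2$ there are polytopes $P_1$ and $P_2$, each with $O(n)$ variables, $O(n)$ constraints and integer coefficients of $O(n)$ bits, with the following properties.*

1. *All variables of $P_1$ are integer and lie in $[0,4^n]$. The polytope has no integer point and has split rank at most $n+1$, but $P_1^D\neq\emptyset$ for every $D$ of length less than $2^n$.*
2. *Each integer variable of $P_2$ takes at most three values. A continuous variable $y\in[0,1]$ vanishes at all mixed integer points, but $P_2^D$ has a point with $y\ge1/2$ for every $D$ of length less than $2^n-1$.*

Thus $R$ cannot be replaced by $\log R$ in Theorem 1.3, and parts 2 and 3 of that theorem do not extend to mixed integer sets even for $R=2$.

## 2. Proof of Theorem 1.3

We write $\|\cdot\|$ for the Euclidean norm. The proof encloses the current set in a ball and shrinks the ball. A sweep gains little near an integer point that is barely excluded, so the main task is to show that this small gain compounds geometrically.

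We begin with some standard properties.

**Lemma 2.1.** *Let $K$ be a convex set and $D$ a sequence of disjunctions.*

1. *$K^D$ is a convex subset of $K$ containing all mixed integer points of $K$. It is compact if $K$ is. If $K'\subseteq K$ is convex, then $(K')^D\subseteq K^D$.*
2. *If $K$ lies on one side of a hyperplane $H$, then $K^D\cap H=(K\cap H)^D$.*
3. *If $K\subseteq[0,R]^n$ is compact and $D=((e_i,0),\dots,(e_i,R-1))$, then $x_i\in\mathbb{Z}$ for every extreme point $x$ of $K^D$.*

*Proof.* Part 1 is immediate. For part 2, a convex combination of points of $K$ with positive weights lies in $H$ only if all these points do. This proves the claim for one disjunction, and induction gives the rest.

For part 3, let $x$ be an extreme point of $K^{e_i,k}$ with $x_i\notin\mathbb{Z}$. Then $x_i\notin[k,k+1]$. Hence $K$ and $K^{e_i,k}$ coincide near $x$, and $x$ is extreme in $K$. Applying this observation backwards through $D$ to an extreme point of $K^D$ with $x_i\notin\mathbb{Z}$ gives $x_i\notin[0,R]$, which is impossible. □

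**Lemma 2.2.** *Let $K\subseteq[0,R]^n$ be compact and convex, let $z\in\mathbb{Z}^n$, and let $\ell$ be an affine function. Suppose that $\ell(x)+\|x-z\|^2\le M$ and $\ell(x)\le h$ on $K$, where $h\ge M-\frac12$. After one sweep, every remaining point satisfies*

$$\ell(x)+\|x-z\|_1\le M\qquad\text{and}\qquad \ell(x)+\tfrac12\|x-z\|_1\le h. \tag{1}$$

*Proof.* Let $K_i$ be the set obtained after the disjunctions on $x_1,\dots,x_i$, and put $a_j=|x_j-z_j|$. We show by induction that on $K_i$

$$\ell(x)+\sum_{j\le i}a_j+\sum_{j>i}a_j^2\le M\qquad\text{and}\qquad \ell(x)+\frac12\sum_{j\le i}a_j\le h .$$

The case $i=0$ is the hypothesis. Both left-hand sides are convex, so it suffices to consider an extreme point $x$ of $K_i$. This point lies in $K_{i-1}$, and $a_i$ is an integer by Lemma 2.1.

The first inequality follows from $a_i\le a_i^2$. If $a_i=0$, the second is inherited from $K_{i-1}$. If $a_i\ge1$, the first inequality gives $\ell(x)+\frac12\sum_{j\le i}a_j\le M-\frac12\le h$. □

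**Lemma 2.3.** *Let $C$ be as in Theorem 1.3 and let $K\subseteq C$ be compact and convex. Let $p\in\mathbb{R}^n$ and $W\ge1$ satisfy $\|x-p\|_\infty\le W$ on $[0,R]^n$. Suppose that*

$$\|x-p\|^2\le M\ \text{ for all } x\in K,\qquad \|z-p\|^2\le M-1\ \text{ for all } z\in C\cap\mathbb{Z}^n .$$

*After $T=\lceil18W\ln(2/\delta)\rceil+2$ sweeps of $K$, every remaining point satisfies $\|x-p\|^2\le M-\frac14$.*

*Proof.* Let $K_t$ be the set after $t$ sweeps. We may assume $K_T\ne\emptyset$. Fix $z\in\mathbb{Z}^n\cap[0,R]^n$ and define the affine function

$$\ell(x)=\|x-p\|^2-\|x-z\|^2=\|z-p\|^2+2\langle z-p,x-z\rangle .$$

Let $h_t$ be the maximum of $\ell$ on $K_t$, attained at $x^t$. We claim that

$$h_T<M-\tfrac12. \tag{2}$$

Suppose not. Then $M\ge h_0\ge\dots\ge h_T\ge M-\frac12$. Put $g_t=h_t-\ell(z)$. Lemma 2.2, applied to $K_{t-1}$ with $h=h_{t-1}$, gives

$$g_{t-1}-g_t\ge\tfrac12\|x^t-z\|_1 .$$

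We have two lower bounds on this distance. First, the formula for $\ell$ gives $\|x^t-z\|_1\ge|g_t|/(2W)$. Second, $\|x^t-z\|_1\ge\delta/(4W)$. If $z\notin C$, this holds by separation. If $z\in C$, then $g_t\ge\frac12$ and it follows from the first bound. Averaging the two bounds,

$$g_{t-1}-g_t\ge\frac{|g_t|+\delta/2}{8W}\qquad(1\le t\le T). \tag{3}$$

Let $a$ be the point of $[g_T,g_0]$ nearest to zero, and put $f_t=|g_t-a|+\delta/2$. Then $\delta/2\le f_t\le1$. Since $|g_t|\ge|g_t-a|$, inequality (3) gives $g_{t-1}-g_t\ge f_t/(8W)$. Consequently:

- if $g_t\ge a$, then $f_{t-1}\ge(1+\frac1{8W})f_t$;
- if $g_{t-1}\le a$, then $f_t\ge(1+\frac1{8W})f_{t-1}$.

The first case holds on an initial segment of $\{1,\dots,T\}$ and the second on a final segment. At most one index is in neither. Because $\ln(1+\frac1{8W})\ge\frac1{9W}$, each segment has at most $9W\ln(2/\delta)$ elements. This contradicts the choice of $T$ and proves (2).

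Now let $x\in K_T$ and take for $z$ an integer point nearest to $x$. Then $\|x-z\|^2\le\frac12\|x-z\|_1$. By (2) and the first inequality of (1), obtained with $h=M$,

$$\|x-p\|^2\le\tfrac12\ell(x)+\tfrac12\bigl(\ell(x)+\|x-z\|_1\bigr)\le M-\tfrac14 .\qquad\square$$

*Proof of Theorem 1.3.* Let $o$ be the center of the box.

*Proof of 1.* Apply Lemma 2.3 repeatedly with $p=o$ and $W=R$, starting from $M=nR^2/4$. After $nR^2+1$ applications the bound on $\|x-o\|^2$ is negative, so no point remains.

*Proof of 2.* Fix a unit vector $u$. Put $\lambda=nR^2/\varepsilon$, $p=o-\lambda u$ and $W=2\lambda$. Let $z$ maximize $\|z-p\|^2$ over $C\cap\mathbb{Z}^n$, and call the maximum $M^*$. Then

$$\|x-p\|^2-M^*=2\lambda\langle u,x-z\rangle+\|x-o\|^2-\|z-o\|^2, \tag{4}$$

which is at most $3\lambda\sqrt nR$ on the box. Apply Lemma 2.3 with $M=M^*+1+j/4$ for $j=\lceil12\lambda\sqrt nR\rceil,\dots,1$. This takes $O(\lambda^2\sqrt nR\log(2/\delta))$ sweeps, as claimed.

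The remaining points satisfy $\|x-p\|^2\le M^*+1$. By (4) they satisfy

$$\langle u,x-z\rangle\le\frac{1+nR^2/4}{2\lambda}\le\varepsilon.$$

The sweeps do not depend on $u$. Hence, in every unit direction, the support function of the remaining set exceeds that of $\operatorname{conv}(C\cap\mathbb{Z}^n)$ by at most $\varepsilon$.

*Proof of 3.* By part 1 we may assume $C\cap\mathbb{Z}^n\ne\emptyset$. We use the bit scaling idea of Eisenbrand and Schulz [9]. Let $c^k$ be $c/2^k$ with each entry rounded towards zero, and let $\gamma_k=\max\{\langle c^k,z\rangle:z\in C\cap\mathbb{Z}^n\}$. We derive $\langle c^k,x\rangle\le\gamma_k$ for decreasing $k$. For $k=\lfloor\log_2\|c\|_\infty\rfloor+1$ we have $c^k=0$, and there is nothing to do.

Suppose that the current set satisfies the inequality for $k+1$, and let $z$ attain $\gamma_{k+1}$. The entries of $c^k-2c^{k+1}$ lie in $\{0,\pm1\}$, so every remaining point satisfies $\langle c^k,x-z\rangle\le nR$. Thus $\langle c^k,x\rangle\le\gamma_k+nR$ is valid.

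It remains to show how to lower a valid integer bound $\beta>\gamma_k$ by one. Let $F$ be the part of the current set on which $\langle c^k,x\rangle=\beta$. Integer points outside $C$ have $\ell_1$-distance at least $\delta$ from $F$. Integer points of $C$ satisfy $\langle c^k,z\rangle\le\beta-1$, so their distance from $F$ is at least $1/\|c\|_\infty$. Hence $F$ has no integer point and is $(\delta/\|c\|_\infty)$-separated.

By part 1 and Lemma 2.1, after $O(n^2R^4\log(2\|c\|_\infty/\delta))$ disjunctions no point with $\langle c^k,x\rangle=\beta$ remains. The disjunction $(c^k,\beta-1)$ then makes $\langle c^k,x\rangle\le\beta-1$ valid. We do this at most $nR$ times for each of $O(\log(2\|c\|_\infty))$ values of $k$. Finally, $c^0=c$ and $\gamma_0\le\gamma$. □

## 3. Proofs of Theorems 1.5 and 1.6

In this section we change coordinates affinely, so that $\mathbb{Z}^n$ becomes a translate $\Gamma$ of a full-rank lattice $\Lambda$, with dual lattice $\Lambda^*$. A nonconstant affine function $\varphi$ is *integral* if $\varphi(\Gamma)\subseteq\mathbb{Z}$. Each integral $\varphi$ defines the split disjunction $\varphi\le0\vee\varphi\ge1$. For one such function, and for a finite sequence $D$ of them, put

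$$G_\varphi(x)=\frac{\varphi(x)(1-\varphi(x))}{\|\nabla\varphi\|^2},\qquad G_D(x)=\max\bigl(\{0\}\cup\{G_\varphi(x):\varphi\in D\}\bigr).$$

The next lemma is a form of the known split cuts for quadratic sets [7, 10].

**Lemma 3.1.** *Let $\theta\ge0$ and let $\psi$ be affine. If $\theta\|x\|^2\le\psi(x,y)$ on a convex set $K$, then $\theta(\|x\|^2+G_D(x))\le\psi(x,y)$ on $K^D$.*

*Proof.* The function $\|x\|^2+G_\varphi(x)$ is convex, because its Hessian is twice the orthogonal projection onto $(\nabla\varphi)^\perp$. Outside the strip $0<\varphi<1$ it is at most $\|x\|^2$. Hence $\theta(\|x\|^2+G_\varphi(x))\le\psi(x,y)$ is valid from the moment that $\varphi$ is applied. □

We need short sequences for which $G_D$ is large. Let $B$ be the Euclidean unit ball, and let $\rho(S)=\sum_{x\in S}e^{-\pi\|x\|^2}$. Here and in the proof of Lemma 3.3, $\pi$ is the usual constant.

**Theorem 3.2** (Banaszczyk [4])**.** *Let $\Lambda\subseteq\mathbb{R}^n$ be a full-rank lattice.*

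1. *We have $\rho(\Lambda\setminus\sqrt nB)\le0.18^n\rho(\Lambda)$, and $\rho((\Lambda+x)\setminus\sqrt nB)\le2\cdot0.18^n\rho(\Lambda)$ for all $x\in\mathbb{R}^n$.*
2. *If a shortest nonzero vector of $\Lambda^*$ has length $b$, then every point of $\mathbb{R}^n$ is within distance $n/(2b)$ of $\Lambda$.*

The following sampling argument is adapted from Aharonov and Regev [1].

**Lemma 3.3.** *Let $X\subseteq sB$ and suppose that $\operatorname{dist}(x,\Gamma)>r$ for all $x\in X$, where $s\ge r>0$. There are $O(n\log(2ns/r))$ integral functions, with gradients of norm at most $n/r$, such that every $x\in X$ satisfies $\operatorname{dist}(\varphi(x),\mathbb{Z})\ge1/32$ for one of them.*

*Proof.* Rescale so that $r=\sqrt n$, and fix $z_0\in\Gamma$. Draw $v\in\Lambda^*$ with probability proportional to $e^{-\pi\|v\|^2}$, and let $\varphi(x)=\langle v,x-z_0\rangle$. For $x\in X$, Poisson summation and Theorem 3.2 give

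$$\mathbb{E}\cos(2\pi\varphi(x))=\frac{\rho(\Lambda+x-z_0)}{\rho(\Lambda)}\le0.36 .$$

Let $q$ be the probability that $\operatorname{dist}(\varphi(x),\mathbb{Z})<1/16$. Since $\cos(\pi/8)>0.92$, we have $0.92q-(1-q)\le0.36$, so $q<0.71$. By Theorem 3.2 applied to $\Lambda^*$, the event $\|v\|>\sqrt n$ has probability at most $0.18$. Thus, with probability at least $1/10$,

$$\|v\|\le n/r\qquad\text{and}\qquad\operatorname{dist}(\varphi(x),\mathbb{Z})\ge1/16. \tag{5}$$

Take a maximal subset $X_0\subseteq X$ with pairwise distances at least $r/(32n)$. Comparing volumes gives $|X_0|\le(1+64ns/r)^n$. By a union bound, there are $O(n\log(2ns/r))$ samples such that each point of $X_0$ satisfies (5) for one of them. Discard the samples with $v=0$ or $\|v\|>n/r$. Moving from a point of $X$ to the nearest point of $X_0$ changes each remaining function by at most $1/32$. □

We will repeatedly use that a number $t$ with fractional part $f$ satisfies $f(1-f)\ge\frac12\operatorname{dist}(t,\mathbb{Z})$.

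*Proof of Theorem 1.6.* Assume $C\ne\emptyset$. By compactness, adding a small ball to $C$ preserves the hypothesis, so we may assume that $C$ is full dimensional. By John's theorem we can choose coordinates with $B\subseteq C-C\subseteq\sqrt nB$ and $0\in C$. Then $C\subseteq\sqrt nB$, and $\operatorname{dist}(x,\Gamma)>\varepsilon$ on $C$.

Apply Lemma 3.3 with $X=C$, $s=\sqrt n$ and $r=\varepsilon$. For each resulting $\varphi$, put into $D$ all functions $\varphi-k$, $k\in\mathbb{Z}$, whose open strip meets $C$. There are $O(n^{3/2}/\varepsilon)$ of them, so $D$ has length $O(n^{5/2}\varepsilon^{-1}\log(2n/\varepsilon))$.

On $C$ we have $G_D\ge\varepsilon^2/(64n^2)$. By Lemma 3.1, each pass lowers a valid upper bound on $\|x\|^2$ by this amount. The initial bound is $n$, so $O(n^3/\varepsilon^2)$ passes suffice. □

For Theorem 1.5 we need a gain proportional to the remaining gap, from a sequence whose length depends only on the dimension.

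**Lemma 3.4.** *Let $\nu=\min_{z\in\Gamma}\|z\|^2$ and $\kappa=1/(1152n^6)$. There is a sequence $D$ of $O(n^6)$ integral functions such that*

$$G_D(x)\ge\kappa\,(\nu-\|x\|^2)\qquad\text{for all }x\in\mathbb{R}^n .$$

The proof has to handle lattices with many different scales, and we give it in Appendix A.

*Proof of Theorem 1.5.* Choose coordinates in which $Q=\{(x,y):\|x\|^2\le y\}$, and take $D$ from Lemma 3.4. Consider the inequality

$$\theta\,(\|x\|^2-\nu)\le y-\nu. \tag{6}$$

It holds on $Q$ with $\theta=1$. If it holds before a pass, then by Lemmas 3.1 and 3.4 every point remaining after the pass satisfies

$$y-\nu\ge\theta\,(\|x\|^2-\nu+G_D(x))\ge\theta(1-\kappa)(\|x\|^2-\nu).$$

After $t$ passes, (6) therefore holds with $\theta=(1-\kappa)^t$, and it implies $y\ge(1-\theta)\nu$. For $t\ge\kappa^{-1}\ln(3/\varepsilon)$ we obtain $y\ge(1-\varepsilon/3)\nu$.

If $\nu\ge1+\varepsilon$, this bound exceeds one. The ellipsoid $E$ satisfies $E\times\{1\}\subseteq Q$, so by Lemma 2.1 the same passes empty $E$. □

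## 4. Examples Requiring Exponentially Many Disjunctions

The two examples below prove Theorem 1.7. In both, a binary vector $w$ selects one of $2^n$ faces, and a disjunction can make substantial progress on at most one of them.

**Example 4.1.** Let $N=2^n$. The polytope $P_1$ has integer variables $w,s\in\mathbb{R}^n$ and $x,y\in\mathbb{R}$, and is defined by

$$0\le s_i\le N^2w_i,\qquad 0\le Nx-s_i\le N^2(1-w_i)\qquad(1\le i\le n),$$

$$Ny=\sum_{i=1}^n2^{i-1}s_i+N/2 .$$

These constraints imply $0\le w_i\le1$ and $0\le x\le N$, and all variables lie in $[0,N^2]$. For $w\in\{0,1\}^n$ put $\theta(w)=\sum_i2^{i-1}w_i$. Fixing $w$ gives the face

$$F_w:\qquad s=Nxw,\quad y=\theta(w)x+\tfrac12,\quad 0\le x\le N .$$

None of these segments contains an integer point, so neither does $P_1$.

Consider a disjunction whose normal has coefficients $(a,b,u,v)$ on $(w,s,x,y)$. On $F_w$ its linear form equals

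$$\bigl(u+v\theta(w)+N\langle b,w\rangle\bigr)x+v/2+\langle a,w\rangle .$$

Say that the disjunction *matches* $w$ if the coefficient of $x$ is zero and $v$ is odd. In that case $u+v\theta(w)\equiv0\pmod N$ determines $\theta(w)$, and hence $w$. So a sequence $D$ of length less than $N$ leaves some $w$ unmatched.

For this $w$, each linear form of $D$ is either a constant integer on $F_w$ or has a nonzero integer slope. In the first case it removes nothing. In the second case its strip covers an open interval of $x$-values of length at most one, so it shortens the current segment by at most one. The initial length is $N$. Therefore $P_1^D\supseteq F_w^D\ne\emptyset$.

On the other hand, the disjunction $y-\theta(w)x\le0\vee y-\theta(w)x\ge1$ removes $F_w$. By Lemma 2.1, the split closure of $P_1$ has no point with binary $w$. By the sequential convexification theorem, $n$ further disjunctions on $w$ empty it. The split rank is thus at most $n+1$.

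**Example 4.2.** Let $\eta=2^{-n}/6$. The polytope $P_2$ has integer variables $w,x\in\mathbb{R}^n$ and continuous variables $s\in\mathbb{R}^n$, $y\in\mathbb{R}$, and is defined by

$$|s_i|\le w_i,\qquad|s_i-x_i|\le1-w_i\qquad(1\le i\le n),\qquad y=\eta^{-1}\sum_{i=1}^ns_i,\qquad0\le y\le1 .$$

These constraints imply $0\le w_i\le1$ and $|x_i|\le1$. For binary $w$ they force $s_i=w_ix_i$ and $y=\langle w,x\rangle/\eta$. Hence $y=0$ at every mixed integer point. We identify the face given by $w$ with

$$F_w=\{x\in[-1,1]^n:0\le\langle w,x\rangle\le\eta\}.$$

It contains the symmetric set of integer points

$$Z_w=\{0\}\cup\{\pm e_j:w_j=0\}\cup\{e_i-e_j:w_i=w_j=1\},$$

which no disjunction removes.

Let $u$ be the part of a disjunction's normal that multiplies $x$. Say that the disjunction *matches* $w$ if $\langle u,z\rangle<\|u\|_\infty/3$ for all $z\in Z_w$. In that case $u\ne0$, and $|u_j|<\|u\|_\infty/3$ whenever $w_j=0$. An entry of largest absolute value is then in the support of $w$, which forces $|u_j|>2\|u\|_\infty/3$ whenever $w_j=1$. So a disjunction matches at most one $w$.

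Let $D$ have length $m<2^n-1$, with $x$-parts $u^1,\dots,u^m$. Choose an unmatched $w\ne0$ and an index $i$ with $w_i=1$. Since $Z_w$ is symmetric, for each $t$ there are $z^t\in Z_w$ and $\tau_t\in[0,3\eta]$ with $\langle u^t,\eta e_i+\tau_tz^t\rangle=0$. Put $\tau_0=0$, $z^0=0$ and

$$p^t=\frac{\eta e_i+\tau_tz^t}{1+6\eta t}.$$

We claim that $p^t$ survives the first $t$ disjunctions. Clearly $p^0\in F_w$. For $t\ge1$,

$$(1+6\eta t)\,p^t=(1+6\eta(t-1))\,p^{t-1}+\tau_{t-1}(-z^{t-1})+\tau_tz^t .$$

Since $\tau_{t-1}+\tau_t\le6\eta$, the point $p^t$ is a convex combination of $p^{t-1}$, $-z^{t-1}$, $z^t$ and $0$. It is therefore present after $t-1$ steps. As $\langle u^t,p^t\rangle=0$ and $w$ is integer, it also survives step $t$. At $p^m$ we have $y=1/(1+6\eta m)\ge1/2$.

## 5. Observations and Open Questions

Example 4.1 also separates Theorems 1.5 and 1.6. The polytope $P_1$ is $4^{-n}$-separated, so it satisfies the hypothesis of Theorem 1.6 with $\varepsilon=16^{-n}/(2n+3)$. A bound polynomial in the dimension and $\log(1/\varepsilon)$ thus holds for ellipsoids and fails for polytopes.

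Split disjunctions commute with projection onto the integer variables. Parts 1 and 3 of Theorem 1.3 therefore apply to mixed integer sets whose projection satisfies the hypotheses, provided the inequality involves only integer variables.

Our upper bounds do not give polynomial time algorithms, since each disjunction can double the size of an extended formulation. The same is true in the binary case, where the number of individual cuts can be exponential [8].

We have not tried to optimize the exponents, and two other questions remain open. First, can the factor $\log(2/\delta)$ be removed from part 1 of Theorem 1.3, allowing arbitrary disjunctions and a larger polynomial in $n$ and $R$? For $R=1$ it can. Second, does every inequality valid for the integer points of a rational ellipsoid follow from a sequence of length polynomial in the encoding lengths of the ellipsoid and the inequality?

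## Appendix A: Disjunctions for an Empty Ball

*Proof of Lemma 3.4.* We project the lattice onto a chain of subspaces, choose disjunctions for each projection, and then add up their gains.

*Projections.* Let $u_1,\dots,u_n$ be a Korkine-Zolotarev basis of $\Lambda^*$. This means that each Gram-Schmidt vector $u_j^*$ is a shortest nonzero vector of the projection of $\Lambda^*$ orthogonally to $u_1,\dots,u_{j-1}$. Choose orthonormal coordinates with $u_j^*=b_je_j$, $b_j>0$, and put $\sigma_j=\max_{i\le j}b_i$.

Let $x^{(l)}$ denote the first $l$ coordinates of $x$, and put

$$\Gamma_l=\{z^{(l)}:z\in\Gamma\},\qquad \nu_l=\min_{z\in\Gamma_l}\|z\|^2 .$$

Then $0=\nu_0\le\nu_1\le\dots\le\nu_n=\nu$. The set $\Gamma_l$ is a translate of a lattice whose dual has basis $u_1,\dots,u_l$.

The points of $\Gamma$ above a given point of $\Gamma_{i-1}$ form a translate of $\Lambda\cap\operatorname{span}(e_i,\dots,e_n)$. The dual of this lattice is the projection of $\Lambda^*$ onto that span, and its shortest nonzero vector has length $b_i$. Theorem 3.2 gives $\nu-\nu_{i-1}\le n^2/(4b_i^2)$. Choosing $i\le j$ with $b_i=\sigma_j$, we obtain

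$$\nu-\nu_{j-1}\le\frac{n^2}{4\sigma_j^2}\qquad(1\le j\le n). \tag{7}$$

Let $S_l=\operatorname{diag}(\sigma_1,\dots,\sigma_l)$. The dual lattice $L_l$ associated with $S_l\Gamma_l$ has the triangular basis $S_l^{-1}u_1,\dots,S_l^{-1}u_l$, with diagonal entries $b_j/\sigma_j\le1$. This has two consequences.

(a) Every point of $\mathbb{R}^l$ is within distance $\sqrt n/2$ of $L_l$. To see this, round one coordinate at a time, starting with the last.

(b) Distinct points of $S_l\Gamma_l$ are at distance at least one. Indeed, if $y_j$ is the first nonzero coordinate of their difference, then $(b_j/\sigma_j)y_j$ is a nonzero integer.

*Choice of disjunctions.* Fix $l\ge1$. Let $B_l\subseteq\mathbb{R}^l$ be the ball of radius $n^{3/2}/2$ about the origin, and let $r=1/(3n)$. We construct $O(n\log(2n))$ functions $\psi$, integral for $S_l\Gamma_l$ and with $\|\nabla\psi\|\le3n^2$, such that

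$$\max_\psi\operatorname{dist}(\psi(\xi),\mathbb{Z})\ge\tfrac1{32}\min\{\operatorname{dist}(\xi,S_l\Gamma_l),1\}\qquad\text{for all }\xi\in B_l. \tag{8}$$

Lemma 3.3 handles the points at distance more than $r$ from $S_l\Gamma_l$.

For the other points, use (a) to choose $f_j\in L_l$ with $\|f_j-ne_j\|\le\sqrt n/2$ for $j\le l$. Add an integral function $\psi_j$ with gradient $f_j$. Suppose that $\xi$ differs from its nearest point of $S_l\Gamma_l$ by $y$, with $\|y\|\le r$. Then $|\langle f_j,y\rangle|\le\frac12$, so $\operatorname{dist}(\psi_j(\xi),\mathbb{Z})=|\langle f_j,y\rangle|$. Moreover,

$$\max_j|\langle f_j,y\rangle|\ge n\|y\|_\infty-\tfrac{\sqrt n}2\|y\|\ge\tfrac12\|y\| .$$

This proves (8).

For every $l$ and every such $\psi$, put into $D$ the functions $x\mapsto\psi(S_lx^{(l)})-k$, for all integers $k$ such that $\psi(B_l)$ meets $(k,k+1)$. There are $O(n^{7/2})$ such integers, so $D$ has length $O(n^{11/2}\log(2n))=O(n^6)$. The functions of level $l$ are integral for $\Gamma$ and have gradients of norm at most $3n^2\sigma_l$.

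*Estimate of the gain.* Fix $x\in\mathbb{R}^n$. Put $g=576n^4G_D(x)$ and $d_l=\operatorname{dist}(S_lx^{(l)},S_l\Gamma_l)$, with $d_0=0$. By (8) and the gradient bound,

$$\frac{\min\{d_l,1\}}{\sigma_l^2}\le g\qquad\text{whenever } l\ge1 \text{ and } S_lx^{(l)}\in B_l. \tag{9}$$

Let $\Delta_l=\nu_l-\|x^{(l)}\|^2$, and let $k\in\{0,\dots,n\}$ maximize $\Delta_k$. For $1\le j\le k$, the inequality $\Delta_k\ge\Delta_{j-1}$ and (7) give

$$x_j^2\le\|x^{(k)}\|^2-\|x^{(j-1)}\|^2\le\nu_k-\nu_{j-1}\le\frac{n^2}{4\sigma_j^2}.$$

Hence $\sigma_j|x_j|\le n/2$ for $j\le k$, and (9) applies at all levels $1,\dots,k$.

Let $l\le k$ be the largest index with $d_l<\frac12$, and let $z\in\Gamma_l$ attain $d_l$. For $j\le l$, the point $S_jz^{(j)}$ is at distance less than $\frac12$ from $S_jx^{(j)}$. By (b) it is the nearest point of $S_j\Gamma_j$, so $\sigma_j|z_j-x_j|\le d_j<\frac12$. Therefore

$$\Delta_l\le\sum_{j\le l}(z_j^2-x_j^2)\le\sum_{j\le l}\frac{d_j\,(n+\frac12)}{\sigma_j^2}\le\tfrac32n^2g .$$

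If $l<k$, then $d_{l+1}\ge\frac12$, and (7) and (9) give

$$\Delta_k-\Delta_l\le\nu_k-\nu_l\le\frac{n^2}{4\sigma_{l+1}^2}\le\tfrac12n^2g .$$

In either case,

$$\nu-\|x\|^2=\Delta_n\le\Delta_k\le2n^2g=1152\,n^6G_D(x).\qquad\square$$
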